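# Linear Graph Attention Kernels Simulate Turing Machines and Make Oversmoothing PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinite width and infinitely many heads, a graph attention network with linear attention follows an explicit kernel recursion. On a population block model with two communities, one inequality between the edge probabilities tells whether this kernel oversmooths. We determine how far such a criterion can be extended. Consider the layer-normalised recursion on $k$ communities whose random walk has second absolute eigenvalue $\lambda$. We prove that every input oversmooths if $\lambda\le k^{-1/4}/200$. In contrast, for every $\delta>0$, deciding oversmoothing is PSPACE-hard already for $\lambda\le k^{-1/4+\delta}$. The proof constructs undirected graphs on which the kernel runs a space-bounded Turing machine and collapses exactly when the machine accepts. As a consequence, the infinite-depth kernel need not exist, and collapse can be delayed for $\exp(k^{\Omega(1)})$ layers on graphs that mix in a bounded number of steps. The simulation also runs on sampled block models and in untrained networks of polynomial width.

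## 1 Introduction

Deep graph neural networks tend to assign nearly the same representation to all nodes. For graph convolutions this effect, called *oversmoothing*, is governed by the spectrum of the graph (Oono and Suzuki, 2020). It persists at infinite width, where the rescaled Gaussian process (GP) kernel tends to a matrix of rank one (Niu et al., 2023).

Graph attention networks (GATs; Veličković et al., 2018) are less well understood. With softmax attention they oversmooth under assumptions on the weights (Wu et al., 2023), while layer normalisation and suitable value matrices give self-attention equilibria of higher rank (Wu et al., 2024). Following Hron et al. (2020), GP limits of GATs were derived by Cobanoglu (2023) and by Ayday, Yang and Ghoshdastidar (2026). The latter work is the closest to ours. It shows that GAT-GP with linear attention keeps two equal communities apart when the edge probabilities satisfy $p/q>2+\sqrt3$, and it proposes extending the analysis to richer graph models.

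For general graphs, the nearest available tool is the test of Epping et al. (2024). They treat convolutional GPs, assume that the kernel reaches an equilibrium, and check the linear stability of the collapsed state. This suggests a question: *Is there a tractable criterion that tells, for a given graph and given features, whether attention prevents oversmoothing or only postpones it?*

We show that there is none unless $\mathrm{P}=\mathrm{PSPACE}$. Neural networks with programmed parameters have long been known to simulate Turing machines (Siegelmann and Sontag, 1995; Orponen, 1996; Loukas, 2020), and succinctly described quadratic dynamical systems are PSPACE-complete to simulate (Arora et al., 1994). GAT-GP, however, has no parameters to program. Its update rule is fixed, and only an undirected graph and its features can be chosen. Haghir Chehreghani (2026) studies the complexity of rewiring a graph to meet a spectral target, which is a problem in NP. We know of no earlier hardness result for predicting oversmoothing on a given graph.

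**Contributions and significance.** Our main contribution is a construction that turns the kernel recursion into a computer.

*A spectral bound of optimal order.* If $\lambda\le k^{-1/4}/200$, GAT-GP oversmooths from every input (Theorem 1). The bound is tight up to its constant (Remark 3).

*A lower bound just above it.* At $\lambda\le k^{-1/4+\delta}$, GAT-GP simulates any Boolean network and collapses exactly when a chosen gate fires (Theorem 2). This yields PSPACE-hardness, persistent oscillation and very long delays (Corollaries 5 and 6).

*Transfer to finite models.* The simulation tolerates an arbitrary error of inverse polynomial size in every layer. It therefore survives finite width and random sampling of the edges (Theorem 7).

## 2 Preliminaries

**Notation.** We write $\odot$ for the entrywise product, $J$ for the all-ones matrix, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. A *kernel* is a positive semidefinite matrix with unit diagonal. The *activity* of a set $T$ in a kernel $K$ is
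$$\gamma_T(K)=\frac1{|T|}\Big(\sum_{a,b\in T}K_{ab}^2\Big)^{1/2}.$$

**Graph Data.** Let $W$ be a symmetric nonnegative matrix without zero rows, indexed by a set $V$ of $k$ vertices. Each vertex carries a unit feature vector, and $K^{(0)}$ is their Gram matrix. Let $P$ be $W$ with its rows scaled to sum to one, and let $\pi_a\propto\sum_bW_{ab}$ be the stationary distribution. We write $\lambda(W)$ for the norm of $P-\mathbf 1\pi^\top$ on $L^2(\pi)$, which is the second largest absolute eigenvalue of $P$.

**GAT-GP.** The kernel recursion is $K^{(\ell+1)}=\Phi_W(K^{(\ell)})$, where
$$\Sigma_W(K)=K\odot(WKW^\top)+W(K\odot K)W^\top,\qquad \Phi_W(K)_{ab}=\frac{\Sigma_W(K)_{ab}}{\sqrt{\Sigma_W(K)_{aa}\Sigma_W(K)_{bb}}}.\tag{1}$$
This is the linear GAT kernel in Table 2 of Ayday et al. (2026), followed by the LayerNorm that they prescribe for linear attention in their Appendix F. In their two-community analysis the diagonal is constant, so LayerNorm agrees with the trace normalisation used there. We say that GAT-GP *oversmooths* if $K^{(\ell)}\to J$.

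An *$\eta$-orbit* is any sequence of kernels that starts at $K^{(0)}$ and satisfies $\|K^{(\ell+1)}-\Phi_W(K^{(\ell)})\|_{\max}\le\eta$ for all $\ell$. The exact recursion is the case $\eta=0$.

**Block Models and Simple Graphs.** Each vertex of $W$ may stand for a community. Suppose that features are constant on communities, and that every node of community $a$ sends total weight $cW_{ab}$ to community $b$, for a fixed $c>0$. Then the node-level kernel is constant on blocks, and its block values follow (1).

This covers the population block model with $k$ equal communities. For integer $W$ it also covers a simple unweighted graph. Take the node set $V\times\mathbb Z_{2\omega+1}$, where $\omega=\max W_{ab}$, and join $(a,i)$ to $(b,j)$ when $i-j\in\{\pm1,\dots,\pm W_{ab}\}$.

**NOR Networks.** A NOR network has gates $g\in[m]$ with input sets $I(g)\subseteq[m]\setminus\{g\}$. Its state $x(t)\in\{0,1\}^m$ evolves by $x(t+1)=\varphi(x(t))$, where $\varphi(x)_g=1$ exactly when $x_h=0$ for all $h\in I(g)$. One gate $g^*$ is designated as the *alarm*.

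## 3 Depth Limits of GAT-GP

In this section, we state the two main theorems and then explain the mechanism behind them. The construction is specified in Appendix A, and the proofs are in Appendix B.

**Theorem 1 (Collapse from every input).** *If $\lambda(W)\le k^{-1/4}/200$, then for all features and all $\ell$,*
$$\|K^{(\ell)}-J\|_{\max}\le \frac{2\sqrt k}{\min_a\pi_a}\,0.9^{\ell}.$$

**Theorem 2 (GAT-GP simulates Boolean networks).** *For every $\delta\in(0,1/4)$ there is an integer $C$ with the following property. From a NOR network with $m\ge2$ gates and an alarm, one can compute in polynomial time a symmetric nonnegative integer matrix $W$ and vertex sets $T_1,\dots,T_m$ such that*
$$k\le m^C,\qquad \max W_{ab}\le k^C,\qquad \lambda(W)\le k^{-1/4+\delta}.$$
*From any initial state $x(0)$ one can then compute, in polynomial time, rational features for which every $\eta$-orbit with $0\le\eta\le k^{-2C}$ behaves as follows. Let $\ell^*\le\infty$ be the first $\ell$ with $x_{g^*}(\lceil \ell/2\rceil)=1$.*

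*(I) For $\ell\le\ell^*$, the mean absolute entry of $K^{(\ell)}$ is at most $3k^{-1/2}\le0.01$, and for every gate $g$,*
$$\gamma_{T_g}(K^{(\ell)})\ge\tfrac13\ \text{ if }x_g(\lceil\ell/2\rceil)=1,\qquad \gamma_{T_g}(K^{(\ell)})\le\tfrac1{100}\ \text{ otherwise}.$$

*(II) For $\ell\ge\ell^*$, we have $\|K^{(\ell)}-J\|_{\max}\le k^C(0.9^{\ell-\ell^*}+\eta)$.*

### 3.1 Remarks on the construction

The main obstacle is that edges are undirected, so a gate feels the gates that read it. In threshold networks, such symmetry forces every orbit to have eventual period at most two (Goles and Olivos, 1980). Our construction obtains one-way signals from three components.

**Stars.** The leaves of a star share a neighbour and become correlated, which represents the bit 1. If the leaves also receive large and nearly orthogonal inputs, LayerNorm suppresses their correlation. This represents the bit 0.

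**Relays.** A relay is a large set of vertices with heavy loops. A star induces correlations of order $\varepsilon^2$ inside it. These add up in $WKW^\top$, but their squares are negligible in $W(K\odot K)W^\top$. A relay can therefore switch off the stars that read it while adding almost no correlation among them. The readers barely affect the relay, because it meets each reading star in a single leaf.

**Reservoir.** A large clique receives almost all the weight of every vertex, which makes $\lambda$ small. Its representations are nearly orthogonal, so their average is too short to disturb the circuit. The alarm raises their correlation above a threshold, after which the whole graph collapses.

**Remark 3 (The order $k^{-1/4}$ is exact).** Let $W=\lambda I+(1-\lambda)J/k$ with $\sqrt2k^{-1/4}\le\lambda<1$, and let $K^{(0)}=I$. Every iterate has the form $(1-\rho)I+\rho J$ with $\rho\ge0$. If $\rho\le k^{-1/2}$, the off-diagonal entries of $\Sigma_W$ are at most $\rho(\rho+1/k)+\rho^2+1/k\le4/k$. The diagonal entries are at least $2\lambda^2\ge4k^{-1/2}$. Hence $\rho\le k^{-1/2}$ in every layer, and Theorem 1 can be improved only in its constant.

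**Remark 4 (Stability does not predict collapse).** On all graphs of Theorem 2, the kernel $J$ attracts every kernel whose $\pi$-weighted mean is at least $1/4$ (Lemma 8). A stability test at $J$ thus returns the same answer whether or not the alarm ever fires.

## 4 Analysis of Oversmoothing under Block Models with Many Communities

For two equal communities, $\lambda=|p-q|/(p+q)$, and the structural preservation factor of Ayday et al. (2026) equals $F=(1+3\lambda^2)/2$. Their recurrences for the within-community value $x$ and the between-community value $y$ give
$$r_{\ell+1}=\frac{Fr_\ell}{1+\frac{1+\lambda^2}2r_\ell^2},\qquad r=\frac{x-y}{x+y}.$$
For $0<r_0<\infty$, oversmoothing therefore occurs exactly when $F\le1$. Their closed form omits the denominator, which changes this criterion only at $F=1$. Table 1 compares it with the general case. The results of this section are proved in Appendix C.

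**Table 1: Oversmoothing of GAT-GP.**

| Model | Spectral condition | Oversmoothing ($\ell\to\infty$) |
|---|---|---|
| Two equal communities | any $\lambda$ | Exactly when $\lambda\le1/\sqrt3$ |
| Any $k$ communities | $\lambda\le k^{-1/4}/200$ | Always (Theorem 1) |
| $k$ symmetric communities, $K^{(0)}=I$ | $\lambda\ge\sqrt2k^{-1/4}$ | Never (Remark 3) |
| Any $k$ communities | $\lambda\le k^{-1/4+\delta}$ | PSPACE-hard to decide (Corollary 5) |

Consider an integer matrix $W$, rational features and a rational $\eta\in(0,1)$. Call this instance *robustly collapsing* if every $\eta$-orbit eventually has all entries at least $0.99$. Call it *robustly separated* if every $\eta$-orbit has mean entry at most $0.01$ in every layer.

**Corollary 5 (Oversmoothing is PSPACE-hard).** *Deciding whether GAT-GP oversmooths is PSPACE-hard on simple undirected graphs with rational features. For each $\delta>0$, it is also PSPACE-hard on population block models with $\lambda\le k^{-1/4+\delta}$. Distinguishing robustly collapsing from robustly separated instances is PSPACE-complete.*

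In the reduction, the graph depends only on the length of the machine's input. The input itself enters through the features.

**Corollary 6 (Oscillation and delayed collapse).** *Fix $\delta\in(0,1/4)$. Among the instances of Theorem 2:*

*(I) There is one for which $K^{(\ell)}$ has no limit.*

*(II) For some $c>0$ and infinitely many $k$, there is one whose mean absolute entry stays at most $3k^{-1/2}$ for $2^{k^c}$ layers, although $K^{(\ell)}\to J$. It is robustly collapsing for $\eta=k^{-2C}$.*

*Conversely, on any robustly collapsing instance, the exact recursion has all entries at least $0.99$ at some layer $\ell\le(3/\eta)^{k^2}$.*

The longest delay that withstands inverse polynomial errors is therefore $\exp(k^{\Theta(1)})$. On the same graphs the random walk mixes in a bounded number of steps, since $|P^\ell_{ab}/\pi_b-1|\le\lambda^\ell/\min_a\pi_a$.

**Theorem 7 (Finite networks and sampled graphs).** *There is an absolute constant $C'$ such that the following holds for every integer matrix $W$ with largest entry $\omega$ and every $\eta\in(0,1)$.*

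*(I) Let $R\ge1$. Take a GAT with linear attention, identity activation, row normalisation and independent Gaussian weights, whose width and number of heads are at least $C'k^2\eta^{-2}(R+\ln k)^8$. With probability at least $1-e^{-R}$, the Gram matrices of its first $e^R$ layers follow an $\eta$-orbit.*

*(II) Sample a graph with $n_0\ge C'(k\omega)^8\eta^{-2}$ nodes per community and edge probabilities $W_{ab}/(2\omega)$, with features constant on communities. With probability at least $1-4e^{-kn_0}$, the Gram matrices of the normalised community means of GAT-GP form an $\eta$-orbit, and the standard deviation within each community is at most $\eta$ in every layer.*

A NOR network has $2^m$ states. Taking $R=O(m)$ shows that an untrained network of polynomial width follows the entire computation.

> **Summary of the depth behaviour.** When $\lambda$ is below a constant times $k^{-1/4}$, GAT-GP oversmooths from every input. If the exponent is raised by any fixed amount, predicting its behaviour becomes as hard as predicting an arbitrary polynomial-space computation.

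## 5 Discussions

Our results concern linear attention with identity activation and LayerNorm. They make no claim about softmax attention, ReLU activations, or the unnormalised recursion on general graphs. The construction is a worst case with large polynomial exponents, and we report no experiments. We leave open the complexity at $\lambda=\Theta(k^{-1/4})$, and whether the exact problem is decidable without a robustness promise.

**Broader Perspective.** The GP limit is often adopted because it removes training and leaves a closed-form recursion. For graph attention, that recursion still has the power of polynomial space. Exact oversmoothing criteria must therefore rely on structure such as symmetry or a bounded number of communities. Arguments that begin with an infinite-depth kernel must also prove that it exists.

## A Design Choices

We choose sufficiently large integers $C_0,C_1,C_2$, in this order. The first two are absolute, and $C_2$ depends only on $\delta$. Set
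$$M=C_0m^2,\qquad L=M^8,\qquad \varepsilon=M^{-C_1},\qquad N=\varepsilon^{-4},\qquad \sigma=\varepsilon^{C_2}.$$
The symbols $O_M(x)$ and $O_\varepsilon(x)$ denote quantities of norm at most $M^cx$ and $\varepsilon^{-c}x$, where $c$ is absolute and independent of $C_0,C_1,C_2$. Thus $O_M(\varepsilon^{1/3})$ is below any required power of $1/M$, and $O_\varepsilon(\sigma^{1/3})$ is below any required power of $\varepsilon$.

### A.1 Circuit

For each index $\rho=(g,i)\in[m]\times[L]$, create a *star* with centre $c_\rho$ and leaves $T_\rho=\{(g,i,j):j\in[L]\}$, and a *relay* $R_\rho$ with $N$ vertices. Let $V_0$ be the set of all these vertices, and put $T_g=T_{(g,1)}$.

For a leaf $a=(g,i,j)$, set
$$B_{a,(g,i)}=1,\qquad B_{a,(h,j)}=M^2\ \text{ for }h\in I(g),$$
and let all other entries of $B$ be zero. The symmetric integer matrix $W^0$ on $V_0$ has the following nonzero weights:

- weight $MN\varepsilon$ between a centre and each of its leaves;
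- weight $B_{a\rho}$ between a leaf $a$ and each vertex of $R_\rho$;
- a loop of weight $L/\varepsilon$ at each relay vertex.

Both $|V_0|$ and the row sums of $W^0$ are at most $\varepsilon^{-5}$.

### A.2 Reservoir

Add a set $V_1$ of $k_1=10^4\sigma^{-4}$ vertices. Put $D=\varepsilon^4/\sigma$, and define the probability vector
$$\theta=(1-\varepsilon)\,\mathrm{unif}(T_{g^*})+\varepsilon\,\mathrm{unif}(V_0).$$
Extend $W^0$ to $V=V_0\cup V_1$ by
$$W_{ao}=W_{oa}=\frac{D\theta_a}{k_1},\qquad W_{oo'}=\frac{D}{k_1M\sigma}\Big(\mathbf 1_{o=o'}+\frac1{k_1\sigma}\Big)\qquad(a\in V_0,\ o,o'\in V_1).$$
Multiplying $W$ by $k_1^2ML|V_0|/\varepsilon$ makes its entries integers of size polynomial in $k$, and changes neither $\Phi_W$ nor $P$. The proofs use $W$ before this multiplication. The size $k$ is polynomial in $m$.

### A.3 Features

Let $e_a$ ($a\in V$), $e_\rho$ and $e'_\rho$ be distinct standard basis vectors. If $\rho=(g,i)$ and $x_g(0)=1$, give every leaf in $T_\rho$ the feature $e_\rho$, and give each $r\in R_\rho$ the feature
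$$\frac{(16-\varepsilon^2)e_r+8\varepsilon e'_\rho}{16+\varepsilon^2}.$$
Every other vertex $a$ receives $e_a$. All features are rational unit vectors.

## B Proofs of Theorems 1 and 2

**Proof technique.** We represent a kernel by unit vectors, $K_{ab}=\langle v_a,v_b\rangle$, and put
$$y_a=\sum_iW_{ai}v_i,\qquad z_a=\sum_iW_{ai}v_i^{\otimes2},\qquad w_a=(v_a\otimes y_a)\oplus z_a.$$
Then $\Sigma_W(K)_{ab}=\langle w_a,w_b\rangle=K_{ab}\langle y_a,y_b\rangle+\langle z_a,z_b\rangle$, and $\Phi_W(K)$ is the Gram matrix of the vectors $w_a/|w_a|$. In particular, each row of $W$ may be rescaled by its own positive factor.

Since $\langle v_i^{\otimes2},v_j^{\otimes2}\rangle=K_{ij}^2\ge0$, dropping terms from $z_a$ or $z_b$ can only decrease $\langle z_a,z_b\rangle$. We call this property *positivity*. It gives $|z_a|^2\ge\sum_iW_{ai}^2>0$, so (1) is well defined.

We also use two elementary inequalities. For nonzero vectors,
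$$\Big|\frac w{|w|}-\frac{w'}{|w'|}\Big|\le\frac{2|w-w'|}{|w'|}.\tag{2}$$
If $|y_a|,|y_b|\le\Lambda$ and $|z_a|,|z_b|\ge1$, then Cauchy–Schwarz gives
$$|\Phi_W(K)_{ab}|\le\Big(1-\frac1{1+\Lambda^2}\Big)|K_{ab}|+\langle z_a,z_b\rangle.\tag{3}$$

Section B.1 proves a sufficient condition for collapse, which both theorems use. Sections B.2 and B.3 describe sets of kernels that are preserved with room for error, so errors do not accumulate with depth.

### B.1 Convergence to the collapsed kernel

In this subsection we use $P$ in place of $W$. Expectations $\mathbb E$ and norms $\|\cdot\|$ refer to $L^2(\pi)$. Put $\bar v=\mathbb Ev$ and $\bar z=\mathbb Ev^{\otimes2}$, and define
$$u(K)=|\bar v|^2=\sum_{a,b}\pi_a\pi_bK_{ab},\qquad \beta(K)=|\bar z|=\Big(\sum_{a,b}\pi_a\pi_bK_{ab}^2\Big)^{1/2}.$$
We have $0\le u\le\beta\le1$, and the diagonal terms give $\beta\ge k^{-1/2}$.

**Lemma 8 (Growth and contraction).** *Let $c=1/200$ and $u'=u(\Phi_W(K))$.*

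*(I) If $\lambda\le c\sqrt\beta$, then $u'\ge1.3\min\{\beta,1/4\}$.*

*(II) If $\lambda\le c$ and $u\ge1/4$, then $1-u'\le0.9(1-u)$.*

*Proof.* The functions $y$ and $z$ have means $\bar v$ and $\bar z$, and variances at most $\lambda^2(1-u)$ and $\lambda^2(1-\beta^2)$. Put $s=u+\beta^2$ and $S=s+2\lambda^2$, so that $\|w\|^2\le S$. We compare $v'_a=w_a/|w_a|$ with the unit vector $v^0_a=((v_a\otimes\bar v)\oplus\bar z)/\sqrt s$. By (2),
$$\|v'-v^0\|\le2\lambda\sqrt{(2-u-\beta^2)/s}.\tag{4}$$

(I) Write $\mathbb Ev'=m_1\oplus m_2$, so that $u'=|m_1|^2+|m_2|^2$.

The function $h_a=\langle v_a^{\otimes2},\bar z\rangle$ takes values in $[0,\beta]$ and has mean $\beta^2$, so its variance is at most $\beta^3$. Hence $f=Ph=\langle z,\bar z\rangle$ is nonnegative, has mean $\beta^2$, and satisfies $\|f\|^2\le\beta^4+\lambda^2\beta^3\le(1+c^2)\beta^4$. By Cauchy–Schwarz,
$$\beta^4=(\mathbb Ef)^2\le\mathbb E\big[f/|w|\big]\,\mathbb E\big[f|w|\big]\le\beta|m_2|\,\|f\|\,\|w\|.$$
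It follows that $|m_2|^2\ge(1-c^2)\beta^2/S$.

Suppose that $u>0$, and let $e=\bar v/\sqrt u$. Then $\mathbb E\langle v,e\rangle=\sqrt u$ and $\mathbb E\langle v,e\rangle^2=\langle\bar z,e^{\otimes2}\rangle\le\beta$. The inner products of $(v_a\otimes e)\oplus0$ with $v'_a$ and $v_a^0$ are $t_a=\langle y_a,e\rangle/|w_a|$ and $\sqrt{u/s}$. Thus (4) gives $\|t-\sqrt{u/s}\|\le3\lambda/\sqrt s$, and
$$|m_1|\ge\langle m_1,e^{\otimes2}\rangle=\mathbb E[\langle v,e\rangle t]\ge\frac{u-3c\beta}{\sqrt s}.$$
Therefore $S|m_1|^2\ge(u-3c\beta)_+^2\ge u^2-3c(u^2+\beta^2)$, which also holds when $u=0$.

Adding the two bounds gives $u'\ge(1-4c)(u^2+\beta^2)/S$. Moreover,
$$S\le u+\beta^2+2c^2\beta\le(u^2+\beta^2)\Big(\frac1{2\beta}+1+\frac{2c^2}\beta\Big).$$
Hence $u'\ge1.95\beta/(1+2\beta)\ge1.3\min\{\beta,1/4\}$.

(II) The standard deviations of $v'$ and $v^0$ are $\sqrt{1-u'}$ and $\sqrt{(1-u)u/s}$. We have $u/s\le1/(1+u)\le4/5$, $s\ge1/4$ and $2-u-\beta^2\le3(1-u)$. By (4),
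$$\sqrt{1-u'}\le\big(\sqrt{4/5}+2c\sqrt{12}\big)\sqrt{1-u}\le\sqrt{0.9(1-u)}.\qquad\square$$

**Lemma 9 (Collapse of perturbed orbits).** *Suppose that an $\eta$-orbit satisfies $\beta(K^{(\ell_0)})\ge\beta_0>0$, where $\lambda\le\sqrt{\beta_0}/200$ and $\eta\le\beta_0/40$. Then for all $j\ge0$,*
$$\|K^{(\ell_0+j)}-J\|_{\max}\le\frac{2\beta_0^{-1}0.9^j+10\eta}{\min_a\pi_a}.$$

*Proof.* A perturbation changes $u$ by at most $\eta$. By Lemma 8(I), a layer with $\beta\ge\beta_0$ is followed by one with $u\ge1.2\min\{\beta,1/4\}$. Since $\beta\ge u$ in every layer, $\beta$ grows by a factor of at least $1.2$ per layer until $u\ge1/4$. This takes at most $1+6\ln(1/\beta_0)$ layers.

From then on, Lemma 8(II) gives $1-u_{\ell+1}\le0.9(1-u_\ell)+\eta$, which keeps $u\ge1/4$. Hence $1-u_{\ell_0+j}\le2\beta_0^{-1}0.9^j+10\eta$. This bound also holds during the growth phase, where it exceeds one. Finally, for $a\ne b$,
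$$1-K_{ab}\le|v_a-\bar v|^2+|v_b-\bar v|^2\le(1-u)/\min_i\pi_i.\qquad\square$$

**Proof of Theorem 1.** Apply Lemma 9 with $\ell_0=0$, $\eta=0$ and $\beta_0=k^{-1/2}$. $\square$

### B.2 Simulation of the NOR network

Here we work on $V_0$ with the matrix $W^0$. A *cell* is either a whole star or a single relay vertex. For each relay, put
$$\mu_\rho=\frac1{N\varepsilon}\sum_{r\in R_\rho}v_r,\qquad\nu_\rho=\frac1{N\varepsilon}\sum_{r\in R_\rho}v_r^{\otimes2}.$$
A kernel *encodes* a pair of states $(x,x^-)$ if the following conditions hold for all $\rho=(g,i)$.

- **(E1)** $|K_{ab}|\le\varepsilon^{2/3}$ for $a,b$ in different cells, and $|K_{rr'}|\le\varepsilon^2$ for distinct relay vertices.
- **(E2)** $|\langle\mu_\rho,\mu_{\rho'}\rangle|\le M^{-3}$ for $\rho'\ne\rho$. Moreover, $|\mu_\rho|^2\in[1/25,1]$ if $x_g^-=1$, and $|\mu_\rho|^2\le M^{-3}$ if $x^-_g=0$.
- **(E3)** $\gamma_{T_\rho}\ge1/3$ if $x_g=1$, and $\gamma_{T_\rho}\le M^{-3/2}$ if $x_g=0$.

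The features of Section A.3 encode $(x(0),x(0))$. For a gate in state 1, each star has activity $1$, and the off-diagonal entries within each relay lie in $[\varepsilon^2/5,\varepsilon^2/4]$. For a gate in state 0, the activity is $L^{-1/2}=M^{-4}$ and $|\mu_\rho|^2=\varepsilon^2$. All other entries between different cells vanish.

**Lemma 10 (One layer of the circuit).** *If $K$ encodes $(x,x^-)$, and $K'$ is a kernel with $\|K'-\Phi_{W^0}(K)\|_{\max}\le\varepsilon^3$, then $K'$ encodes $(\varphi(x^-),x)$.*

*Proof.* Divide the rows of star vertices by $MN\varepsilon$, and the rows of relay vertices by $L/\varepsilon$. For $a\in T_\rho$ and $r\in R_\rho$ we obtain
$$y_{c_\rho}=\sum_{b\in T_\rho}v_b,\qquad y_a=v_{c_\rho}+\frac1M\sum_{\rho'}B_{a\rho'}\mu_{\rho'},\qquad y_r=v_r+\frac\varepsilon L\sum_bB_{b\rho}v_b.\tag{5}$$
The same formulas give $z$, with $v^{\otimes2}$ and $\nu$ in place of $v$ and $\mu$.

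*Different cells.* By (E1), $|\nu_\rho|^2\le(N+N^2\varepsilon^4)/(N\varepsilon)^2=2\varepsilon^2$. Up to an error $O_M(\varepsilon)$, every $z_a$ is therefore a sum of at most $L$ tensors $v_i^{\otimes2}$ from the cell of $a$. For $a,b$ in different cells, (E1) now gives $\langle z_a,z_b\rangle=O_M(\varepsilon)$. All vertices satisfy $|y_a|\le L$ and, by positivity, $|z_a|\ge1$. By (3),
$$|K'_{ab}|\le\varepsilon^{2/3}-\frac{\varepsilon^{2/3}}{1+L^2}+O_M(\varepsilon)\le\varepsilon^{2/3}.$$

*Relays.* Put $G_{\rho\rho'}=L^{-2}\sum_{a,b}B_{a\rho}B_{b\rho'}K_{ab}^2$. For distinct $r\in R_\rho$ and $r'\in R_{\rho'}$, (5) and (E1) give
$$K_{rr'}\langle y_r,y_{r'}\rangle=O_M(\varepsilon^3),\qquad\langle z_r,z_{r'}\rangle=\varepsilon^2G_{\rho\rho'}+O_M(\varepsilon^{7/3}),\qquad|w_r|^2=2+O_M(\varepsilon).$$
Hence
$$K'_{rr'}=\varepsilon^2\big(\tfrac12G_{\rho\rho'}+O_M(\varepsilon^{1/3})\big).$$

Column $\rho$ of $B$ equals $\mathbf 1_{T_\rho}+M^2\mathbf 1_{U_\rho}$, where $U_\rho$ contains at most one leaf of each star. We split $G_{\rho\rho'}$ accordingly.

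- Pairs in different stars contribute $O_M(\varepsilon^{4/3})$.
- Pairs from $T_\rho\times T_{\rho'}$ in a common star contribute $\mathbf 1_{\rho=\rho'}\gamma_{T_\rho}(K)^2$.
- The other pairs in a common star comprise at most $2L$ pairs of weight $M^2$ and at most $mL$ pairs of weight $M^4$. They contribute at most $2mM^{-4}$.

So $G_{\rho\rho'}$ is within $M^{-3}/10$ of $\mathbf 1_{\rho=\rho'}\gamma_{T_\rho}(K)^2$. This gives $|K'_{rr'}|\le\varepsilon^2$ and completes (E1).

The new inner product $\langle\mu'_\rho,\mu'_{\rho'}\rangle$ is the average of $K'_{rr'}/\varepsilon^2$ over $R_\rho\times R_{\rho'}$. Terms with $r=r'$ alter this average by at most $1/(N\varepsilon^2)=\varepsilon^2$. It is therefore within $M^{-3}/4$ of $\frac12\mathbf 1_{\rho=\rho'}\gamma_{T_\rho}(K)^2$. By (E3) for $K$, condition (E2) holds for $K'$ with the state $x$.

*Stars.* Fix $\rho=(g,i)$, and index its leaves by $j\in[L]$. For all $j,j'$ we have $\langle z_j,z_{j'}\rangle=1+O_M(\varepsilon)$. Also,
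$$y_j=y^*+\psi_j,\qquad y^*=v_{c_\rho}+\mu_\rho/M,\qquad\psi_j=M\sum_{h\in I(g)}\mu_{(h,j)}.$$

Suppose first that $x_h^-=0$ for all $h\in I(g)$. Then $|y_j-v_{c_\rho}|\le1/M+mM^{-1/2}\le2C_0^{-1/2}$, so $K'_{jj'}$ is within $1/10$ of $(1+K_{jj'})/2$. The average of $K_{jj'}$ over all $j,j'$ is nonnegative because $K$ is positive semidefinite. The average of $K'_{jj'}$ is thus at least $0.4$, and so is $\gamma_{T_\rho}(K')$.

Suppose instead that $x_h^-=1$ for some $h\in I(g)$. By (E2), $|\psi_j|^2\ge M^2(1/25-m^2M^{-3})$. Since $|y^*|\le2$, we get $|w_j|\ge|y_j|\ge M/6$. Let $Y$ and $\Psi$ be the Gram matrices of the $y_j$ and the $\psi_j$. The off-diagonal entries of $\Psi$ are at most $m^2/M\le1$ in absolute value, and its diagonal entries are at most $m^2M^2\le M^3$. Thus $\|\Psi\|_F\le2L$.

From $0\preceq Y\preceq2|y^*|^2J+2\Psi$ we obtain $\|Y\|_F\le12L$. The Gram matrix of the $z_j$ has Frobenius norm at most $2L$, and $|K_{jj'}|\le1$. Therefore
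$$\gamma_{T_\rho}(K')\le\frac{12+2}{(M/6)^2}+\varepsilon^3\le M^{-3/2}.$$
The two cases give (E3) with the state $\varphi(x^-)$. $\square$

### B.3 Evolution of the reservoir

We now work on all of $V$. In this subsection, $\bar v$ and $\bar z$ denote the uniform averages of $v_o$ and $v_o^{\otimes2}$ over $V_1$. A kernel is *quiet* if
$$|K_{oo'}|\le\sigma^2/100\quad\text{and}\quad|K_{ao}|\le\sigma^{2/3}\qquad\text{for all }a\in V_0\text{ and distinct }o,o'\in V_1.$$

**Lemma 11 (Response to the alarm).** *Let $K$ be a quiet kernel whose restriction to $V_0$ encodes $(x,x^-)$. Let $K'$ be a kernel with $\|K'-\Phi_W(K)\|_{\max}\le\sigma^3$. Then the restriction of $K'$ encodes $(\varphi(x^-),x)$. If $x_{g^*}=0$, then $K'$ is quiet. If $x_{g^*}=1$, then $K'_{oo'}\ge M\sigma^2$ for all $o,o'\in V_1$.*

*Proof.* Quietness gives $|\bar z|^2\le1/k_1+10^{-4}\sigma^4$, and hence $|\bar v|^2\le|\bar z|\le\sigma^2/50$.

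*Circuit.* For $a\in V_0$ we use the unscaled row of $W$. The circuit alone gives $|w_a|\ge|z_a|\ge1$, because $W^0$ is an integer matrix. The reservoir adds $D\theta_a\bar v$ to $y_a$ and $D\theta_a\bar z$ to $z_a$, which changes $w_a$ by at most $D\sigma=\varepsilon^4$. By (2), the restriction of $K'$ is within $4\varepsilon^4+\sigma^3\le\varepsilon^3$ of the update under $W^0$. Lemma 10 applies.

*Cross entries.* After rescaling, the row of $o\in V_1$ gives
$$y_o=v_o+\frac{\bar v}\sigma+M\sigma\sum_a\theta_av_a,\qquad z_o=v_o^{\otimes2}+\sigma\chi,\qquad\chi=\frac{\bar z}{\sigma^2}+M\sum_a\theta_av_a^{\otimes2}.\tag{6}$$
Thus $|y_o|\le2$, $|z_o|\ge1$ and $z_o=v_o^{\otimes2}+O_\varepsilon(\sigma)$. For $a\in V_0$ we have $|y_a|\le2\varepsilon^{-5}$, and the reservoir's contribution to $z_a$ has norm at most $\sigma$. By quietness, $\langle z_a,z_o\rangle=O_\varepsilon(\sigma)$. Inequality (3) yields
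$$|K'_{ao}|\le\sigma^{2/3}-\frac{\sigma^{2/3}}{1+4\varepsilon^{-10}}+O_\varepsilon(\sigma)\le\sigma^{2/3}.$$

*Reservoir entries.* Quietness also gives $|\langle v_o,\bar v\rangle|\le\sigma^2$ and $\langle v_o^{\otimes2},\chi\rangle=O_\varepsilon(\sigma^{4/3})$. For $o\ne o'$, it follows from (6) that
$$|\langle y_o,y_{o'}\rangle|\le\tfrac1{50}+O_\varepsilon(\sigma)\le\tfrac1{40},\qquad\langle z_o,z_{o'}\rangle=\sigma^2\big(|\chi|^2+O_\varepsilon(\sigma^{1/3})\big),\qquad1\le|w_o|^2\le3.$$
The uniform average of $v_a^{\otimes2}$ over $T_{g^*}$ has norm $\gamma_{T_{g^*}}(K)$.

If $x_{g^*}=0$, then $|\chi|\le1/50+M^{-1/2}+M\varepsilon\le1/25$. Hence
$$|K'_{oo'}|\le\sigma^2\big(\tfrac1{4000}+\tfrac1{625}+O_\varepsilon(\sigma^{1/3})\big)\le\sigma^2/100.$$

If $x_{g^*}=1$, positivity gives $|\chi|\ge M(1-\varepsilon)/3\ge M/4$. Hence $K'_{oo'}\ge\sigma^2(M^2/16-1)/3-\sigma^3\ge M\sigma^2$. $\square$

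The next lemma assumes nothing about the circuit, which may stop working once the alarm has fired.

**Lemma 12 (Growth in the reservoir).** *Let $M\sigma^2\le\kappa\le1/2$, and let $K$ be any kernel with $K_{oo'}\ge\kappa$ on $V_1\times V_1$. If $\|K'-\Phi_W(K)\|_{\max}\le\sigma^3$, then $K'_{oo'}\ge1.3\kappa$ on $V_1\times V_1$.*

*Proof.* Multiply the rows in (6) by $\sigma$, so that $|y_o-\bar v|\le2\sigma$ and $|z_o-\bar z|\le2\sigma$. We have $|\bar z|\ge|\bar v|^2\ge\kappa$. With $\alpha=2/\sqrt M$, this gives $2\sigma\le\alpha|\bar v|$. Therefore
$$\langle y_o,y_{o'}\rangle\ge(1-3\alpha)|\bar v|^2,\qquad|w_o|^2\le(1+2\alpha)^2(|\bar v|^2+|\bar z|^2).$$
By positivity, $\langle z_o,z_{o'}\rangle\ge|\bar z|^2$. Since $|\bar z|^2/|\bar v|^2\ge\kappa$,
$$\Phi_W(K)_{oo'}\ge0.99\,\frac{\kappa|\bar v|^2+|\bar z|^2}{|\bar v|^2+|\bar z|^2}\ge0.99\,\frac{2\kappa}{1+\kappa}\ge1.32\kappa.$$
The perturbation is at most $\sigma^3\le0.02\kappa$. $\square$

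### B.4 Proof of Theorem 2

*Spectrum.* A vertex $a\in V_0$ sends weight at most $\varepsilon^{-5}$ to $V_0$. It spreads weight $D\theta_a\ge\varepsilon^{10}/\sigma$ uniformly over $V_1$. A vertex of $V_1$ spreads at least a fraction $1-2\sigma$ of its weight uniformly over $V_1$. So every row of $P$ dominates $(1-\tau)\,\mathrm{unif}(V_1)$, where $\tau=\varepsilon^{-15}\sigma$.

Consequently, $P$ shrinks $\max f-\min f$ by a factor $\tau$ for every function $f$. This gives $\lambda\le\tau$, and stationarity gives $\pi(V_1)\ge1-\tau\ge1/2$. Since $k\le2k_1$, we have $\sigma\le12k^{-1/4}$. Since $k\ge\varepsilon^{-4C_2}$, a large $C_2$ ensures both $\lambda\le k^{-1/4+\delta}$ and $\lambda\le1/400$.

*Part (I).* Choose $C$ large enough that $k^{-2C}\le\sigma^3$. The initial kernel is quiet. By Lemma 11 and induction, for all $\ell\le\ell^*$ the kernel $K^{(\ell)}$ is quiet, and its restriction to $V_0$ encodes $(x(\lceil\ell/2\rceil),x(\lfloor\ell/2\rfloor))$. Condition (E3) gives the bounds on the activities. The mean absolute entry is at most
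$$\frac{\sigma^2}{100}+\frac{1+2|V_0|}k\le3k^{-1/2}\le0.01.$$

*Part (II).* Suppose that $\ell^*<\infty$. By Lemma 11, all reservoir entries are at least $M\sigma^2$ at layer $\ell^*+1$. By Lemma 12, they are at least $1/2$ at some layer $\ell_0=\ell^*+O(\log k)$. At that layer, $\beta\ge\pi(V_1)/2\ge1/4$, so Lemma 9 applies with $\beta_0=1/4$.

Both $1/\min_a\pi_a$ and $0.9^{\ell^*-\ell_0}$ are polynomial in $k$. For large $C$ this proves (II) when $\ell\ge\ell_0$. When $\ell^*\le\ell<\ell_0$, the claimed bound exceeds $2$ and holds trivially. $\square$

## C Supplementary Material of Section 4

### C.1 Proof of Corollary 5

*Hardness.* Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space. Write its configurations as cyclic words of length $s$ over a fixed alphabet, with end markers and with the state attached to the scanned symbol. Each symbol of the next configuration is a function $\mathrm{next}(w)$ of the window $w=(w_{-1},w_0,w_1)$ around it. We may assume that halting configurations repeat, and that a special symbol appears at position 1 exactly on acceptance.

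Create a gate $X_{i,\alpha}$ for each position $i$ and symbol $\alpha$, and a gate $Y_{i,w}$ for each position $i$ and window $w$. Their inputs are
$$I(Y_{i,w})=\{X_{i+j,\alpha}:|j|\le1,\ \alpha\ne w_j\},\qquad I(X_{i,\alpha})=\{Y_{i,w}:\mathrm{next}(w)\ne\alpha\}.$$
If the $X$ gates hold the one-hot code of a configuration, the $Y$ gates next hold the one-hot code of its windows. If the $Y$ gates hold these windows, the $X$ gates next hold the successor configuration.

Initialise both families from the starting configuration. At time $t$, the $X$ gates then hold configuration number $\lceil t/2\rceil$. The network has $O(s)$ gates. Take as alarm the gate for the accepting symbol at position 1.

By Theorem 2, GAT-GP oversmooths exactly when the machine accepts. With $\eta=k^{-2C}$, the instance is robustly collapsing if the machine accepts and robustly separated otherwise. The entries of $W$ are polynomially bounded, so the simple graph of Section 2 has polynomial size.

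*Membership.* We use the standard discretisation of a robust dynamical system (compare Asarin and Bouajjani, 2001). Given $K$, approximate the off-diagonal entries of $(1-\eta/4)\Phi_W(K)+(\eta/4)I$ symmetrically by multiples of $\eta/(8k)$, with error at most $\eta/(4k)$. The error matrix has operator norm at most $\eta/4$, so the result is a kernel within $\eta$ of $\Phi_W(K)$.

This step can be done deterministically in polynomial time. Iterating it gives an $\eta$-orbit on a set of $2^{\mathrm{poly}}$ states. In polynomial space, follow this orbit for as many steps as there are states, and accept if the mean entry ever exceeds $1/2$. $\square$

### C.2 Proof of Corollary 6

(I) Take two gates that are each other's only input, and start both at 0. They alternate between 0 and 1. Add a gate without inputs, started at 1, and an alarm that reads it, started at 0. The alarm never fires. By Theorem 2(I), one activity is infinitely often at least $1/3$ and infinitely often at most $1/100$.

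(II) Apply the reduction of Section C.1 to a machine that runs through a binary counter on $s$ cells and then accepts. This gives $2^{\Omega(s)}\le\ell^*<\infty$ and $k\le s^{O(1)}$.

For the converse, cover the set of kernels by at most $(3/\eta)^{k^2}$ boxes of side $\eta$. Suppose that every exact iterate up to that layer has an entry below $0.99$. Two of them, $K^{(i)}$ and $K^{(j)}$ with $i<j$, share a box. Passing from $K^{(j-1)}$ to $K^{(i)}$ and repeating gives an $\eta$-orbit that always has an entry below $0.99$. This contradicts robust collapse. $\square$

### C.3 Proof of Theorem 7

(I) Nodes in the same community have identical representations, so we work with $k$ rows. Condition on the previous layer $X$, which has unit rows and Gram matrix $K$. With width $d$ and $H$ heads, the next layer is obtained by normalising the rows of
$$H^{-1/2}\sum_{h=1}^HS_hU_h\Omega'_h,\qquad U_h=X\Omega_h,\qquad(S_h)_{ai}=P_{ai}\big((U_h\xi_h)_a+(U_h\xi'_h)_i\big).$$
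Here $\Omega_h,\Omega_h'$ have $d$ columns and independent $\mathcal N(0,1/d)$ entries, and $\xi_h,\xi_h'$ are standard Gaussian vectors. The normalisation removes any other choice of overall variances or row scaling.

Put $\hat K_h=U_hU_h^\top$, and let $\hat\Sigma$ be the Gram matrix before normalisation. Given all $U_h$ and $S_h$, the matrix $\hat\Sigma$ is the empirical covariance of $d$ independent Gaussian vectors with covariance $H^{-1}\sum_hS_h\hat K_hS_h^\top$.

The summands are independent. Their entries have second moments bounded by an absolute constant, because $P$ is stochastic. Their mean is $\mathbb E\,\Sigma_P(\hat K_h)$, which equals $\Sigma_P(K)+O(1/d)$ entrywise because entries of $\hat K_h$ have covariances $O(1/d)$. Thus $Z=\hat\Sigma_{ab}-\Sigma_P(K)_{ab}$ satisfies $\mathbb EZ^2=O(1/d+1/H)$.

The variable $Z$ is a polynomial of degree at most 8 in Gaussian variables. Hypercontractivity (Janson, 1997, Chapter 5) gives $\|Z\|_{L^p}\le(p-1)^4\|Z\|_{L^2}$ for $p\ge2$. Take $p=2R+2\ln k$. For large $C'$, Markov's inequality gives $|Z|\le\eta/(10k)$ except with probability $e^{-p}$.

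Since $\Sigma_P(K)_{aa}\ge1/k$, errors of this size change the normalised entries by at most $\eta$. A union bound over $k^2$ entries and $e^R$ layers proves (I).

(II) Let $n=kn_0$, let $A$ be the sampled adjacency matrix, and let $\bar A=(W/2\omega)\otimes J$. A symmetric $n\times n$ matrix with independent centred entries bounded by one has operator norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ (Vershynin, 2018, Section 4.4). The missing diagonal adds at most one. We may therefore assume that $\|A-\bar A\|=O(\sqrt n)$, and the rest of the argument is deterministic.

Rescale both matrices by $2\omega/n_0$. Let $r$ be the largest standard deviation of the vectors $v$ within a community, and suppose that $r\le1/2$. Under $\bar A$, the vectors $y$ and $z$ are constant on each community. They satisfy $|y|\le k\omega$ and, by positivity, $|z|\ge1-r^2\ge3/4$. One update under $\bar A$ therefore multiplies each standard deviation by
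$$\frac{|y|}{\sqrt{|y|^2+|z|^2}}\le1-\kappa,\qquad\kappa=\Omega\big((k\omega)^{-2}\big).$$

By the norm bound and (2), replacing $\bar A$ by $A$ moves the new unit vectors by at most $\zeta=O(k\omega/\sqrt{n_0})$ in root mean square over each community. Hence $r_{\ell+1}\le(1-\kappa)r_\ell+\zeta$. Since $r_0=0$, induction gives $r_\ell\le\zeta/\kappa\le\eta/2$ in every layer.

Finally, replacing each input vector by the normalised mean of its community changes $w$ under $\bar A$ by $O(k\omega r)$ in root mean square. After this replacement, the update is exactly $\Phi_W$. By (2), the Gram matrices of the normalised means thus form an orbit with error
$$O(\zeta+k\omega\zeta/\kappa)=O\big((k\omega)^4/\sqrt{n_0}\big),$$
which is at most $\eta$ for large $C'$. $\square$
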